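# Rigid Network Design for Almost Global Convergence of the Gradient Formation Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard gradient law for distance-based formation control can converge to a wrong shape, even on the complete graph. We show that this failure can be removed by designing the network, provided that any pair of agents may be linked. For every target of $n$ points that affinely spans $\mathbb R^d$, we construct a network with $(d+1)n-\binom{d+2}{2}$ edges ($3n-6$ in the plane) and constant integer gains on which the law reaches the target, up to congruence, from almost every initial condition. For some targets this cannot be certified with equal gains, because a wrong second-order critical point always remains. If the target has no outliers in a precise sense and $n$ is large, unit gains and bounded degrees suffice. In both cases the rigidity Gramian is within a factor, depending only on $d$, of the best possible for the same total gain, simultaneously for all the usual spectral criteria. The constants are obtained by compactness and are not estimated.

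**Index Terms**—Network design, formation control, rigidity, nonconvex optimization

## 1 Introduction

Distance-based formation control and sensor network localization rest on the same quartic function, the sum of squared errors in the squared edge lengths of a graph. The control law of Krick, Broucke and Francis [2] is its gradient flow, and least squares localization seeks its minimum. Shames and Summers [1] observed that a designer who knows the target shape is free to choose the graph, and they proposed greedy algorithms that choose it to improve the spectrum of the *rigidity Gramian*. That spectrum governs the behaviour near the target. It does not say whether the agents ever get there.

Global behaviour has been studied mainly for given graphs. Incorrect equilibria are known to be unstable for triangles and tetrahedra [5], and for special four-agent shapes such as rectangles [3], [4]. Chen, Belabbas and Başar [6] treat triangulated Laman graphs of any size with a related class of gradient laws. Almost every trajectory then attains the prescribed edge lengths, but in any of $2^{n-2}$ configurations. Other results modify the controller, for instance with virtual coordinates [7] or adaptive perturbations [8].

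In optimization the same function is called the s-stress. It can have spurious local minima even on the complete graph [9], [10]. After [10], [11], Yan and Zhao [12] proved that these disappear, for the complete graph with equal weights, when the points may move in one extra dimension. To our knowledge, no earlier result gives almost global convergence of the gradient law to an arbitrary shape in the physical dimension, on any graph.

In this paper we treat global convergence as a goal of network design. Theorem 1 shows that every affinely spanning target has a sparse network, with suitable gains, on which every incorrect equilibrium is unstable. Theorem 2 achieves this by edge selection alone, as in [1], and with bounded degrees, for large targets without outliers. Both networks are also within a constant factor of optimal for the trace, determinant, pseudoinverse and smallest eigenvalue criteria. As in [1], there is no limit on the sensing range.

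Gramian guarantees for a single criterion are available from spectral rounding [13], and bounded-degree rigidity expanders exist when the positions may be chosen freely [14]. Neither result concerns incorrect equilibria. The noise bounds of [15], [16] concern global minimizers, whereas ours hold at every local minimizer.

Several ingredients are borrowed. Trilateration graphs are standard in localization [17]. We view the placement of one node as a least squares problem on a paraboloid, following [18], and study its nonglobal minimizers in the spirit of [19]. Testing the derivatives along the aligned error is a device from low-rank optimization [20]. The main new step is Lemma 3: among any $d+2$ spanning points, one can be attached to the others without creating a false minimum, uniformly over all shapes.

Section 2 fixes notation. Section 3 states the results, builds the networks in two stages and analyses their equilibria. Section 4 treats the Gramian, Section 5 gives examples, and Section 6 concludes.

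## 2 Preliminaries

### 2.1 Networks, the Gradient Law and the Gramian

A configuration $p=(p_1,\dots,p_n)$ in $\mathbb R^d$ is *spanning* if its affine hull is $\mathbb R^d$. We do not assume genericity, and points may coincide. Two configurations are *congruent* if an isometry, possibly a reflection, maps one to the other.

A *network* $w$ on the target $p$ is a graph with edge set $\mathcal E$ and gains $w_{ij}>0$. Its *total gain* is $\sum_{\mathcal E}w_{ij}$. A *trilateration graph* is grown from $K_{d+1}$ by adding vertices one at a time, each with $d+1$ edges. It has $(d+1)n-\binom{d+2}2$ edges.

The potential is
$$V(x)=\frac14\sum_{\{i,j\}\in\mathcal E}w_{ij}\big(|x_i-x_j|^2-|p_i-p_j|^2-\nu_{ij}\big)^2, \tag{1}$$
where the measurement errors $\nu_{ij}$ are zero unless stated otherwise. The gradient law $\dot x=-\nabla V(x)$ reads
$$\dot x_i=\sum_{j}w_{ij}\big(|x_i-x_j|^2-|p_i-p_j|^2\big)(x_j-x_i). \tag{2}$$

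**Definition 1.** A *second-order point* is an $x$ with $\nabla V(x)=0$ and $\nabla^2V(x)\succeq0$. A network is *benign* if every second-order point is congruent to $p$.

**Proposition 1.** *On a connected benign network, the solution of (2) converges to a configuration congruent to $p$ for almost every initial condition.*

*Proof.* The centroid is constant and $V$ is nonincreasing, so solutions are bounded. By Łojasiewicz's theorem, a bounded trajectory of an analytic gradient flow converges to one equilibrium [21]. An equilibrium not congruent to $p$ is a linearly unstable fixed point of the time-one map. For a $C^1$ map with everywhere invertible derivative, the points that converge to such fixed points form a null set [22]. □

The *rigidity Gramian* $X$ is defined by
$$v^\top Xv=\sum_{\{i,j\}\in\mathcal E}w_{ij}\langle p_i-p_j,v_i-v_j\rangle^2,$$
so that $\nabla^2V(p)=2X$. For spanning $p$, the infinitesimal rigid motions form a subspace $\mathcal T\subseteq\ker X$ of dimension $\binom{d+1}2$. Let $\lambda_1(w)\le\dots\le\lambda_r(w)$, with $r=dn-\binom{d+1}2$, be the eigenvalues of $X$ on $\mathcal T^\perp$.

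**Definition 2.** A *criterion* $\Phi(w)$ is a function of $(\lambda_1(w),\dots,\lambda_r(w))$ that is symmetric, concave, nondecreasing and homogeneous of degree one.

The arithmetic, geometric and harmonic means are criteria. They correspond to the three metrics of [1]. The smallest eigenvalue is another criterion.

### 2.2 Width, Size and Margin

To obtain estimates that survive when the target is very thin, we measure displacements in a way adapted to its shape. The *width function* and the *size* are
$$h(v)=\max_{i,j}\langle p_i-p_j,v\rangle,\qquad s(v)=|v|^2+h(v).$$
Then $h$ is a norm, $s(v+v')\le2s(v)+2s(v')$, and $s(tv)\le t\,s(v)$ for $t\in[0,1]$. Put $\operatorname{width}(p)=\min_{|v|=1}h(v)$. The convex hull of $p$ has diameter at most $1$ in the dual norm $\|b\|_*=\max_{v\ne0}\langle b,v\rangle/h(v)$.

Write $h_q$ for the width function of another configuration $q$. If each $p_i$ is an affine combination of $q$ with coefficients of $\ell_1$-norm at most $\Lambda$, then
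$$h\le\Lambda h_q. \tag{3}$$
By Cramer's rule, this holds with $\Lambda=d+1$ when $q$ is a simplex of maximum volume in $p$.

Consider one edge, with target vector $b$, relative displacement $u$, relative velocity $v$ and error $\nu$. Put $z=|u|^2+2\langle b,u\rangle-\nu$. Per unit gain, its contributions to $DV[v]$ and $D^2V[v,v]$ are
$$\varphi_1(b,u,v;\nu)=z\langle b+u,v\rangle,\qquad \varphi_2(b,u,v;\nu)=2\langle b+u,v\rangle^2+z|v|^2. \tag{4}$$
Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$ unless stated otherwise.

**Lemma 1.** *Let $\|b\|_*\le1$, $\|b'-b\|_*\le\delta\le1$ and $\rho=s(u)+s(u')+s(v)+|\nu|$. For $k=1,2$ we have $|\varphi_k(b',u',v;\nu)|\le C\rho^2$ and*
$$|\varphi_k(b',u',v;\nu)-\varphi_k(b,u,v;0)|\le C\rho\Big(\delta\rho+\sqrt{\rho\,s(u'-u)}+|\nu|\Big).$$

*Proof.* The quantities $z$, $\langle b+u,v\rangle$ and $|v|^2$ are $O(\rho)$ for both sets of arguments. Since $s(u'-u)\le2\rho$, each changes by at most a constant times the bracket. □

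**Definition 3.** A network has *margin* $\gamma$ if every configuration $x$ can be moved by an isometry so that the following holds. With $\sigma=\max_is(x_i-p_i)$, some $v$ with $\max_is(v_i)\le\sigma$ satisfies
$$\min\{DV(x)[v],\,D^2V(x)[v,v]\}\le-\gamma\sigma^2 .$$

A positive margin implies that the network is benign. Margins are invariant under rescaling of space. Replacing $h$ by a norm within a constant factor of it changes a margin only by a constant factor, since $v$ can be shrunk accordingly.

## 3 Benign Network Construction

### 3.1 Motivating Examples

**Example 1.** Using all the edges does not solve the problem, as the following examples from [10] show. Take $k\ge5$ points $q_j$ in $e_d^\perp$ with centroid $0$ and $\sum_j\langle q_j,y\rangle^2\ge5|y|^2$ on $e_d^\perp$. Add $p_a=e_d$ and $p_b=-e_d$, and use the complete graph with unit gains. Move $b$ onto $a$. The only wrong edge now has length zero and exerts no force. By (4),
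$$D^2V[v,v]\ge\sum_j\langle e_d-q_j,v_a-v_b\rangle^2-4|v_a-v_b|^2\ge0 .$$
So the network is not benign.

For $d\ge5$ the $q_j$ can be the $d$ vertices of a regular simplex. If an edge $\{i,j\}$ is then omitted, reflecting $i$ in the hyperplane through the other $d$ points gives an incongruent zero of $V$. This target has no benign network with unit gains.

**Example 2.** Trilateration does not solve it either, even from fixed anchors. On the line, link a node with target $y$ to anchors at $\pm1$ with unit gains. Its potential at displacement $u$ is $\frac12u^2((u+2y)^2+4)$, which has a second local minimum when $y^2>8$.

### 3.2 Problem Statement

**Problem 1.** *Given a spanning target $p$, find a sparse benign network whose Gramian is nearly optimal for its total gain.*

**Theorem 1.** *For every $d\ge1$ there are $c_d,C_d>0$ with the following property. Every spanning target $p$ of $n$ points in $\mathbb R^d$ has a network $w$ on a trilateration graph, with integer gains of total at most $C_dn$, such that:*

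1) *The network is benign. As a consequence, (2) converges to a configuration congruent to $p$ from almost every initial condition.*
2) *$\Phi(w)\ge c_d\Phi(w')$ for every criterion $\Phi$ and every network $w'$ on $p$ whose total gain is at most that of $w$.*
3) *If $|\nu_{ij}|\le\nu$ on all edges, then every second-order point $x$ of (1) satisfies, after an isometry,*
$$\Big(\frac1n\sum_i|x_i-p_i|^2\Big)^{1/2}\le\frac{C_d\,\nu}{\operatorname{width}(p)} .$$

By Example 1, a version with unit gains needs a hypothesis on the target.

**Definition 4.** A target is *$\beta$-populated* if, for every affine function $\ell$, at least $\beta n$ indices $i$ satisfy $|\ell(p_i)|\ge\frac12\max_j|\ell(p_j)|$.

This condition is affinely invariant, so it allows arbitrarily thin targets.

**Theorem 2.** *For every $d\ge1$ there are $c_d,C_d>0$ with the following property. Let $0<\beta\le1$, and let $p$ be a spanning $\beta$-populated target with $n\ge n_0(d,\beta)$. Then some network with unit gains, at most $C_dn$ edges and maximum degree at most $C_d/\beta$ has properties 1)–3).*

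The construction has two stages. The first handles a bounded number of points, with a margin independent of their shape. The second extends such a core to all $n$ nodes.

### 3.3 The First Stage: A Core of Bounded Size

An *attachment* links a node with target $p_*$ to affinely independent fixed anchors $a_0,\dots,a_d$, with gains $\mu_j>0$. Put
$$b_j=p_*-a_j,\qquad z_j=|u|^2+2\langle b_j,u\rangle,\qquad F(u)=\tfrac14\sum_j\mu_jz_j^2 .$$
The attachment has *margin* $\gamma$ if for each $u$ some $v$ with $s(v)\le s(u)$ satisfies $\min\{DF(u)[v],D^2F(u)[v,v]\}\le-\gamma s(u)^2$.

Let $\pi_j$ be the barycentric coordinates of $p_*$, and let $g_j$ be the gradient of the $j$th barycentric coordinate function. Then $\sum\pi_jb_j=0$, $\sum g_j=0$ and $\sum\langle b_j,v\rangle g_j=-v$. Therefore
$$\sum_j\pi_jz_j=|u|^2,\qquad\sum_jz_jg_j=-2u,\qquad DF(u)[u]=\tfrac12\sum_j\mu_jz_j(z_j+|u|^2). \tag{5}$$
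Also $z_i-z_j=2\langle a_j-a_i,u\rangle$. Thus $s(u)$ is comparable to $\max_j|z_j|$ whenever $\|\pi\|_1$ and $h/h_a$ are bounded.

False minima will be detected by an algebraic condition.

**Definition 5.** Let $M\succeq0$ be a matrix and $\ell$ a vector. The pair $(M,\ell)$ is a *trap* if there is a unit vector $\xi$ such that, with $\theta=\frac12\xi^\top M\xi$,

1) $(M-\theta I)\xi$ and $\ell$ are linearly dependent, and
2) $\eta^\top M\eta\le\theta|\eta|^2$ for all $\eta\perp\xi$.

Traps form a closed set. It is invariant under orthogonal changes of basis and under separate positive scalings of $M$ and $\ell$. If $\theta=0$, then $M=0$.

**Lemma 2.** *If $M$ is $2\times2$ and $(M,(1,0)^\top)$ is a trap, then*
$$(M_{11}-2M_{22})^3\ge27M_{12}^2M_{22}. \tag{6}$$

*Proof.* We may assume $\theta>0$. In the basis $(\xi,\xi^\perp)$ we have $M=\theta\begin{pmatrix}2&t\\t&a\end{pmatrix}$ with $0\le a\le1$, and $\ell$ is parallel to $(1,t)$. Put $\kappa=\theta/(1+t^2)$ and $y=1+t^2-a\ge0$. Returning to the basis $(\ell,\ell^\perp)$ gives
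$$M_{11}-2M_{22}=\kappa(2y+at^2),\qquad|M_{12}|=\kappa|t|y,\qquad M_{22}=\kappa a .$$
So (6) is the arithmetic–geometric mean inequality for $y,y,at^2$. □

**Lemma 3.** *There is $L=L(d)$ such that every spanning configuration of $d+2$ points contains a point with the following properties. The other $d+1$ points are affinely independent, its barycentric coordinates satisfy $\|\pi\|_1\le L$, and it can be attached to them with integer gains $1\le\mu_j\le L$ and margin $1/L$.*

*Proof.* Suppose that $q^t$ is a counterexample for $L=t$, for $t=1,2,\dots$. We pass to subsequences freely, and write limits without the index $t$.

*Step 1: limiting data.* Let $\omega^t$ be a unit vector with $\sum\omega^t_j=0$ and $\sum\omega^t_jq^t_j=0$. It is unique up to sign. Let $\omega^t\to\omega$ and $\mathcal I=\{j:\omega_j\ne0\}$. For $k\in\mathcal I$ and large $t$, the points other than $k$ form a simplex.

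Fix $k_0\in\mathcal I$. Let $G^t_j$ be the barycentric gradients of the simplex omitting $k_0$, and put $G^t_{k_0}=0$. Rescale $q^t$ so that $\sum|G_j^t|^2=1$, and let $G^t_j\to G_j$. For any $k\in\mathcal I$, the data for attaching $k$ to the other points converge to
$$\pi_j=-\omega_j/\omega_k,\qquad g_j=G_j-(\omega_j/\omega_k)G_k\qquad(j\ne k).$$
For $\alpha\ge0$ define
$$M(\alpha)_{ij}=\sqrt{\alpha_i\alpha_j}\,\langle g_i,g_j\rangle,\qquad\ell(\alpha)_j=\sqrt{\alpha_j}\,\pi_j .$$

*Step 2: for some $k$ and $\alpha$, this pair is not a trap.* We take $\alpha$ supported on two indices $a,b$, with $M(\alpha)\ne0$ and $\ell(\alpha)\ne0$. If the pair were a trap, condition 1) would force $\xi$ to be supported on $\{a,b\}$. So it suffices to violate (6) in this $2\times2$ block.

Suppose first that $G_a\ne0$ for some $a\notin\mathcal I$. Choose distinct $k,b\in\mathcal I$. Then $\pi_a=0$, $\pi_b\ne0$ and $g_a=G_a$. In the basis $(\ell,\ell^\perp)$ we have $M_{11}=\alpha_b|g_b|^2$ and $M_{22}=\alpha_a|G_a|^2$. Thus (6) fails for $\alpha_b=1$ and large $\alpha_a$.

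Otherwise $G_j=0$ outside $\mathcal I$. Put $y_j=G_j/\omega_j$ for $j\in\mathcal I$. These points are affinely dependent, since $\sum\omega_jy_j=0$ and $\sum\omega_j=0$. They are not all equal, since $y_{k_0}=0$ and some $G_j\neq0$. Distinct equidistant points are affinely independent. Hence there are three indices whose three mutual distances are not all equal.

Label them $a,b,k$ so that $|y_a-y_b|\ge|y_a-y_k|\ge|y_b-y_k|$. As $M$ may be scaled, assume $|y_a-y_b|=1$. Put $r_a=|y_a-y_k|^2$ and $r_b=|y_b-y_k|^2$. Then $r_b\le r_a\le1$ and $r_b<1$. Choose
$$\alpha_a=\frac2{3\omega_a^2},\qquad\alpha_b=\frac1{3\omega_b^2}.$$
Since $g_j=\omega_j(y_j-y_k)$, the block in the orthonormal basis along $(\ell,\ell^\perp)$ is, up to signs, the Gram matrix of
$$\tfrac23(y_a-y_k)+\tfrac13(y_b-y_k)\qquad\text{and}\qquad\tfrac{\sqrt2}3(y_a-y_b).$$
Its entries are $M_{11}=(6r_a+3r_b-2)/9$, $M_{22}=2/9$ and $|M_{12}|=\sqrt2\,(3r_a-3r_b+1)/18$. Therefore
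$$(M_{11}-2M_{22})^3=\frac{(2r_a+r_b-2)^3}{27}<\frac1{27}\le\frac{(3r_a-3r_b+1)^2}{27}=27M_{12}^2M_{22},$$
and (6) fails again.

Fix this $k$. Because traps form a closed set, we can perturb $\alpha$ to a positive rational vector for which the pair is still not a trap and $M(\alpha)\ne0$. After scaling $\alpha$, the numbers $\mu_j=1/\alpha_j$ are integers.

*Step 3: failure of the margin produces a trap.* For large $t$, the attachment of $k$ with these gains does not have margin $1/t$. Let $u_t\ne0$ witness this. Rescale $q^t$ and $u_t$ together so that $\xi_t=(\sqrt{\mu_j}z_j)_j$ is a unit vector. The barycentric gradients become $\rho_tg_j^t$, where $\rho_t>0$ and $g^t_j\to g_j$. Now $s(u_t)$ is bounded above and away from zero. Hence every sequence $v_t$ with $s(v_t)$ bounded satisfies
$$DF(u_t)[v_t]\to0,\qquad\liminf D^2F(u_t)[v_t,v_t]\ge0. \tag{7}$$
Put $\tau_t=-\frac12\sum\mu_jz_j$, and let $u_t,\xi_t,\tau_t$ converge. Taking $v_t=u_t$ in (7) and using (5) gives $2\tau|u|^2=1$. So $\tau>0$ and $u\ne0$. By the second identity in (5), $\rho_t$ is bounded away from zero.

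Suppose that $\rho_t\to\infty$. Choose $j$ with $g_j\ne0$ and put $v_t=g_j^t/|g_j^t|$. The $j$th barycentric coordinate is bounded on the $d+2$ points, so $h(v_t)\to0$. By (4), $DF[v_t]=-2\tau\langle u_t,v_t\rangle+o(1)$, and so $\langle u_t,v_t\rangle\to0$. Then $D^2F[v_t,v_t]\to-2\tau<0$, contrary to (7). We may therefore assume $\rho_t\to\rho\in(0,\infty)$.

Define
$$N_t\eta=\rho_t\sum_j\sqrt{\alpha_j}\,\eta_jg^t_j,\qquad\ell_t=(\sqrt{\alpha_j}\pi_j^t)_j,\qquad e=(\sqrt{\mu_j})_j,\qquad\psi_t=\ell_t+N_t^\top u_t .$$
Then $N_t^\top N_t\to M:=\rho^2M(\alpha)$ and $\langle\psi_t,e\rangle=1$. By (5), $N\xi=-2u$ and $\langle\ell,\xi\rangle=|u|^2$. Hence
$$\theta:=\tfrac12\xi^\top M\xi=1/\tau,\qquad\psi=\ell-\tfrac12M\xi,\qquad\langle\psi,\xi\rangle=-\theta/2 .$$

For fixed $t$, associate with $v$ the vector $\eta=(2\sqrt{\mu_j}\langle b_j+u_t,v\rangle)_j$. It satisfies $N_t\eta=-2v$ and $\langle\ell_t,\eta\rangle=2\langle u_t,v\rangle$. So $v\mapsto\eta$ is a linear bijection from $\mathbb R^d$ onto $\psi_t^\perp$. By (4),
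$$2DF[v]=\langle\xi_t,\eta\rangle,\qquad2D^2F[v,v]=|\eta|^2-\tau_t|N_t\eta|^2 .$$

Given $\eta\perp\psi$, put $\eta_t=\eta-\langle\psi_t,\eta\rangle e$. Then $\eta_t\perp\psi_t$ and $\eta_t\to\eta$. The corresponding $v_t$ and all $\langle b_j,v_t\rangle$ are bounded, so (7) applies. It gives $\langle\xi,\eta\rangle=0$ and $\eta^\top M\eta\le\theta|\eta|^2$ for all $\eta\perp\psi$. Thus $\psi=-\frac\theta2\xi$, that is, $(M-\theta I)\xi=2\ell$. So $(M,\ell)$ is a trap, contrary to Step 2. □

**Proposition 2.** *Every spanning configuration $q$ of $N$ points has a network on a trilateration graph, with integer gains at most $C$ and margin $c$, such that*
$$\sum_bw_{ab}\langle q_a-q_b,y\rangle^2\ge c\,h_q(y)^2\quad\text{for all nodes $a$ and all } y\in\mathbb R^d, \tag{8}$$
$$\sum_{\{a,b\}\in\mathcal E}w_{ab}\langle q_a-q_b,v_a-v_b\rangle^2\ge c\max_{a,b}\langle q_a-q_b,v_a-v_b\rangle^2\quad\text{for all }v. \tag{9}$$
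*Here $c$ and $C$ depend only on $d$ and $N$.*

*Proof.* We obtain the margin and (8) by induction on $N$. For $N=d+1$ use unit gains. Lemma 5 in the Appendix gives the margin, and (8) is immediate.

For larger $N$, apply Lemma 3 to a simplex of maximum volume together with one further point. This gives a node $k$ and an attachment. By (3), the width function of its anchors is comparable to $h_q$. So all margins below may be measured with $h_q$, and (8) holds at $k$. Take the network $w'$ given by induction on the other $N-1$ points, multiply its gains by an integer $T$, and attach $k$.

Given $x$, apply the isometry provided by $w'$. Put $u=x-q$, $\sigma'=\max_{a\ne k}s(u_a)$ and $\sigma=\max\{\sigma',s(u_k)\}$. Let $0<\varepsilon<1$.

If $\sigma'\le\varepsilon\sigma$, move only $k$, in the direction that the attachment provides for $u_k$. By Lemma 1, the two derivatives of $V$ differ from those of $F$ by at most $C\sqrt\varepsilon\sigma^2$. Fix $\varepsilon$ so small that one of them is at most $-c\sigma^2$.

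If $\sigma'>\varepsilon\sigma$, use the direction provided by $w'$, with $v_k=0$. One of the derivatives is at most $(C-Tc\varepsilon^2)\sigma^2$. A large $T$ completes the induction.

For (9), put $z_{ab}=|x_a-x_b|^2-|q_a-q_b|^2$. By (4), both derivatives in Definition 3 are at least $-C\sigma\sum_{\mathcal E}w_{ab}|z_{ab}|$. Also $|z_{ab}|\le C\sigma$ for every pair. Hence $\max_{a,b}|z_{ab}|\le C\sum_{\mathcal E}w_{ab}|z_{ab}|$, an inequality that is invariant under isometries. Put $x=q+tv$ and let $t\to0$. □

### 3.4 The Second Stage: From the Core to All Nodes

Fix a large integer $K\ge288$, to be chosen in terms of $d$. Until the end of Section 4, the constants $c$ and $C$ are independent of $K$, while $C_K$ may depend on it.

**Clusters.** A subset of the convex hull of $p$ that is $\varepsilon$-separated in $\|\cdot\|_*$ has at most $(1+2/\varepsilon)^d$ points, by comparison of volumes.

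For Theorem 1, put $m=1$ and call each single node a *candidate*.

For Theorem 2, partition the nodes into at most $(1+4K)^d$ cells whose targets have $\|\cdot\|_*$-diameter at most $1/K$. Put $m=\lceil\beta n/(1+4K)^d\rceil$. From every cell with at least $m$ nodes, select a set of $m$ nodes as a candidate.

In both cases choose a maximal family of candidates whose target centroids are $\frac1{72}$-separated. Call them the *clusters* $\mathcal C_1,\dots,\mathcal C_N$, with centroids $q_1,\dots,q_N$ and union $\mathcal C$. Then $N\le145^d$. The nodes outside $\mathcal C$ are *outer*.

**Lemma 4.** *The configuration $q$ is spanning, and $h_q\le h\le\frac94h_q$. Each $p_i$ can be attached to $d+1$ of the $q_a$, with integer gains at most $C$, so that the width function of the anchors is at least $c\,h$ and*
$$DF(u)[u]\ge c\,s(u)^2\quad\text{for all }u. \tag{10}$$

*Proof.* Let $\ell$ be affine with $\max_i|\ell(p_i)|=1$. It is $2$-Lipschitz for $\|\cdot\|_*$. Some candidate has its centroid within $1/K$ of a point where $|\ell|\ge\frac12$. For Theorem 2 this follows from Definition 4 and the pigeonhole principle. Thus
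$$\max_a|\ell(q_a)|\ge\tfrac12-\tfrac2K-\tfrac2{72}\ge\tfrac49 .$$
So $q$ is spanning. By linear programming duality, each $p_i$ is an affine combination of $q$ with $\ell_1$-norm at most $9/4$. Now (3) gives the bound on $h$.

Use affine coordinates in which a maximum-volume simplex of $p$ is the standard one. All points then lie in $[-1,1]^d$. Consider the tuples $(y,q_1,\dots,q_N)$ in this cube for which $y$ and the standard vertices are affine combinations of $q$ with norm at most $9/4$. They form a compact set.

For each tuple, a basic solution of minimum norm represents $y$ with affinely independent support, and this support extends to a simplex in $q$. Near the tuple, the same simplex gives $\|\pi\|_1\le5/2$ and has volume bounded below. A finite subcover makes the volume bound uniform. The bound on the width function follows, and it is affinely invariant.

Put $\mu_j=1+\lfloor(d+1)|\pi_j|\rfloor$, $e=(\sqrt{\mu_j})$, $\ell=(\pi_j/\sqrt{\mu_j})$ and $\xi=(\sqrt{\mu_j}z_j)$. Then $\langle e,\ell\rangle=1$ and $|e|^2|\ell|^2\le\frac72\cdot\frac52<9$. The symmetric part of $e\ell^\top$ has smallest eigenvalue $(1-|e||\ell|)/2$. So (5) gives
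$$DF(u)[u]=\tfrac12\big(|\xi|^2+\langle e,\xi\rangle\langle\ell,\xi\rangle\big)\ge\frac{3-|e||\ell|}4|\xi|^2\ge c\,s(u)^2. \tag{11}$$
□

**Edges.** Let $\bar w$ be the network of Proposition 2 on $q$. Put $T=2K\lceil n/m\rceil$, so that $Kn\le mT\le4Kn$.

An *expander* will mean a simple regular graph whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\frac18,\frac18]$. By [23], for every even $D\ge4$ and all $m\ge m_0(D)$ there is a $D$-regular graph on $m$ vertices, constructible in polynomial time, whose nontrivial adjacency eigenvalues have modulus at most $3\sqrt D$. For $D\ge576$ it is an expander.

The network has three kinds of edges.

| Edges | Theorem 1 | Theorem 2 (unit gains) |
|---|---|---|
| *Core*, for each edge $\{a,b\}$ of $\bar w$ | One edge of gain $T\bar w_{ab}$ | The bipartite double cover of a $T\bar w_{ab}$-regular expander, placed between $\mathcal C_a$ and $\mathcal C_b$ |
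| *Internal*, in each cluster | None | A $KT$-regular expander |
| *Outer*, for each outer node and each of its anchors $q_a$ in Lemma 4 | One edge of gain $\mu_a$ | $\mu_a$ edges to distinct nodes of $\mathcal C_a$, whose nodes are used in cyclic order |

Each node of $\mathcal C$ carries outer gain at most $CT/K$. The network is connected, and its total gain is at most $CK^2n$. For Theorem 1 it is a trilateration graph. For Theorem 2 the degrees are at most $CKT\le C_K/\beta$, so the required graphs exist when $n\ge n_0(d,\beta)$.

We record two estimates. Let $(f_i)_{i\in\mathcal C}$ have mean zero on each cluster, and put
$$H^2=\frac1m\sum_{i\in\mathcal C}h(f_i)^2,\qquad\Psi^2=\frac1m\sum_{i\in\mathcal C}|f_i|^4 .$$
For an edge $e$ from $i\in\mathcal C_a$ to $j\in\mathcal C_b$, put $f_e=f_i-f_j$ and $l_e=\langle q_a-q_b,f_e\rangle$. Let $\operatorname{av}_{ab}$ denote the average over these edges. Regularity, Lemma 6 in the Appendix and (8) give
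$$\operatorname{av}_{ab}l_e=0,\qquad\sum_{\{a,b\}}\bar w_{ab}\operatorname{av}_{ab}l_e^2\ge cH^2 . \tag{12}$$
This is trivial when $m=1$. For the internal edges of Theorem 2, Lemma 6 gives
$$\sum_a\operatorname{av}_{aa}|f_e|^4\ge c\Psi^2. \tag{13}$$

**Proposition 3.** *Let $K$ be large enough in terms of $d$, and let $|\nu_{ij}|\le\nu$. For either network, every second-order point of (1) satisfies, after an isometry,*
$$\frac1n\sum_is(x_i-p_i)^2\le C_K\nu^2 .$$

*Proof.* Let $\bar x_a$ be the centroid of $x$ on $\mathcal C_a$. Apply to $x$ the isometry that the margin of $\bar w$ provides for $\bar x$. Put $u_i=x_i-p_i$, $\bar u_a=\bar x_a-q_a$, and $f_i=u_i-\bar u_a$ for $i\in\mathcal C_a$. Define
$$\sigma=\max_as(\bar u_a),\qquad\Delta^2=\frac1m\sum_{i\in\mathcal C}s(f_i)^2 .$$
Then $\max\{\Psi,H\}\le\Delta\le\Psi+H$ and $\sum_{\mathcal C}s(u_j)^2\le Cm(\sigma+\Delta)^2$.

*Step 1: outer nodes follow their neighbours.* For an outer node $i$ put $\rho_i=\nu+\max_{j\sim i}s(u_j)$. Suppose $\rho_i\le s(u_i)$. Move only $i$, in direction $u_i$. By (10) and Lemma 1,
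$$0\ge c\,s(u_i)^2-Cs(u_i)\Big(s(u_i)/K+\sqrt{s(u_i)\rho_i}\Big).$$
So for large $K$ we always have $s(u_i)\le C\rho_i$. The bound on outer gains gives
$$\sum_{i\text{ outer}}\rho_i^2\le C\frac{mT}K(\sigma+\Delta+\nu)^2. \tag{14}$$

It therefore suffices to prove $\sigma+\Delta\le K\nu$. Suppose not, and rescale space so that $\sigma+\Delta=1$. Then $\nu<1/K$.

We will test two directions $v$. Both vanish on outer nodes and satisfy $\sum_{\mathcal C}s(v_j)^2\le Cm$. We divide all derivatives by $mT$. By (14) and Lemma 1, the outer edges then contribute $O(1/K)$.

*Step 2: clusters stay together.* If $m=1$, then $\Delta=0$. Otherwise take $v=f$.

On an internal edge put $l=\langle p_i-p_j,f_e\rangle$, so that $|l|\le h(f_e)/K$. Then
$$\varphi_1=(|f_e|^2+2l-\nu_{ij})(|f_e|^2+l)\ge\tfrac12|f_e|^4-C(l^2+\nu^2).$$
Each cluster has $KmT/2$ internal edges. By (13) they contribute at least $cK\Psi^2-C/K$ in total.

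On a core edge put $\bar z_{ab}=|\bar x_a-\bar x_b|^2-|q_a-q_b|^2$, which is $O(1)$, and
$$R_e=|f_e|+|f_e|^2+(1+h(f_e))/K .$$
Expanding (4) gives
$$\varphi_1=\big(\bar z_{ab}+2l_e+O(R_e)\big)\big(l_e+O(R_e)\big)\ge\bar z_{ab}l_e+l_e^2-C(R_e+R_e^2).$$
The root mean square of $R_e$ is at most $C(\sqrt\Psi+1/K)$. Using (12) and $DV[f]=0$, we obtain
$$cK\Psi^2+cH^2\le C\sqrt\Psi+C/K .$$
Since $\Psi\le1$, this gives first $\Psi\le CK^{-1/2}$ and then $H^2\le CK^{-1/4}$. Hence $\Delta\le CK^{-1/8}$.

*Step 3: the core can descend.* For large $K$ we now have $\sigma\ge\frac12$. The margin of $\bar w$ gives a direction $(v_a)$, with $s(v_a)\le1$, along which one of the two derivatives of the potential of $\bar w$ at $\bar x$ is at most $-c$. Give every node of $\mathcal C_a$ the velocity $v_a$.

Internal edges contribute nothing. By Lemma 1, the term of a core edge differs from the corresponding term of $\bar w$ by at most $C(1/K+\sqrt{s(f_e)}+s(f_e)^2)$. The average of this error is at most $C(1/K+\sqrt\Delta)$. Therefore
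$$\frac1{mT}\min\{DV[v],D^2V[v,v]\}\le-c+CK^{-1/16}<0$$
for large $K$. This is impossible at a second-order point. □

Since $s(v)\ge\operatorname{width}(p)|v|$, Proposition 3 proves property 3) in both theorems. Taking $\nu=0$ and applying Proposition 1 proves property 1).

## 4 Near-Optimality of the Gramian

It remains to prove property 2). Put $S_k(w)=\lambda_1(w)+\dots+\lambda_k(w)$.

**Proposition 4.** *Let $K$ be large enough in terms of $d$. Let $w$ be either network of Section 3.4, and let $w'$ be a network of no greater total gain. Then $S_k(w')\le C_KS_k(w)$ for $1\le k\le r$.*

*Proof.* By John's theorem there is $J\succ0$ with $v^\top Jv\le h(v)^2\le d\,v^\top Jv$. Use an orthonormal eigenbasis of $J$, with eigenvalues $J_1\le\dots\le J_d$, and put $J_0=0$. Define
$$r_t=\sum_{l=1}^t(n-d+l-1),\qquad\text{so that } r_0=0\text{ and } r_d=r .$$

*Upper bound for $w'$.* Let $E_t$ be the space of velocities supported on the first $t$ coordinates. The Gramian of $w'$, compressed to $E_t$, has trace at most $C_KnJ_t$. The rigid motions of the last $d-t$ coordinates are orthogonal to $E_t$. Hence
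$$\dim(E_t\cap\mathcal T^\perp)\ge tn-\tbinom{d+1}2+\tbinom{d-t+1}2=r_t .$$
Ky Fan's principle gives $S_{r_t}(w')\le C_KnJ_t$. The sequence $S_k(w')$ is convex in $k$, and $r_t-r_{t-1}\ge n/(d+1)$. So for $r_{t-1}<k\le r_t$,
$$S_k(w')\le C_K\big(nJ_{t-1}+(k-r_{t-1})J_t\big). \tag{15}$$

*Lower bound for $w$.* Let $U$ be the span of the last $d'=d-t+1$ coordinates. Relabel the clusters so that $q_0,\dots,q_{d'}$ project to a maximum-volume simplex among the projections of the $q_a$ onto $U$. By (3) and Lemma 4,
$$h(y)\le C\max_{a\le d'}|\langle q_a-q_0,y\rangle|\qquad(y\in U). \tag{16}$$
Consider the $v\in U^n$ whose cluster means $\bar v_a$ satisfy
$$\bar v_0=0,\qquad\langle q_a-q_0,\bar v_b\rangle=\langle q_b-q_0,\bar v_a\rangle\quad(1\le a<b\le d').$$
They form a subspace of dimension at least $d'n-\binom{d'+1}2=r-r_{t-1}$. For such $v$ put
$$\Theta=\max_{a,b}|\langle q_a-q_b,\bar v_a-\bar v_b\rangle|,\qquad B=\max_ah(\bar v_a).$$
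Polarization gives $|\langle q_a-q_0,\bar v_b\rangle|\le C\Theta$ for $a,b\le d'$. So $h(\bar v_b)\le C\Theta$ for $b\le d'$, by (16). For any other $b$ and any $a\le d'$,
$$|\langle q_b-q_a,\bar v_b\rangle|\le\Theta+h(\bar v_a)\le C\Theta .$$
Taking differences in $a$ and using (16) again yields $B\le C\Theta$.

Put $f_i=v_i-\bar v_a$ on $\mathcal C_a$. On a core edge,
$$\langle p_i-p_j,v_i-v_j\rangle=\langle q_a-q_b,\bar v_a-\bar v_b\rangle+l_e+O\big((B+h(f_e))/K\big).$$
By (9) and (12), for large $K$,
$$\frac{v^\top Xv}{mT}\ge c(\Theta^2+H^2)-\frac C{K^2}(B^2+H^2)\ge c(B^2+H^2).$$
Hence $\sum_{\mathcal C}h(v_j)^2\le C\,v^\top Xv/T$.

For an outer node, the width bound in Lemma 4 gives
$$h(v_i)\le C\max_{j\sim i}\big(|\langle p_i-p_j,v_i-v_j\rangle|+h(v_j)\big)+Ch(v_i)/K .$$
Absorb the last term, square, and sum using the bound $CT/K$ on outer gains. We obtain
$$J_t|v|^2\le\sum_ih(v_i)^2\le C\,v^\top Xv .$$
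By the Courant–Fischer theorem, $\lambda_k(w)\ge cJ_t$ for all $k>r_{t-1}$. This holds for every $t$, so
$$S_k(w)\ge c\big(nJ_{t-1}+(k-r_{t-1})J_t\big)\qquad(r_{t-1}<k\le r_t).$$
Comparison with (15) completes the proof. □

A symmetric, concave, nondecreasing function cannot decrease when, for every $k$, the sum of its $k$ smallest arguments does not decrease [24, Ch. 3]. By homogeneity, Proposition 4 gives $\Phi(w')\le C_K\Phi(w)$ for every criterion. Fixing $K=K(d)$ completes the proofs of Theorems 1 and 2. □

For fixed $d$ and $\beta$ and rational targets, the construction takes polynomial time. The norm $\|\cdot\|_*$ is evaluated by linear programming. The core is found by checking a bounded list of gain vectors. Each check is a first-order sentence over the reals of bounded length, which is decidable in time polynomial in the bit size of its coefficients [25]. For an outer node, take the simplex of largest volume among those with $\|\pi\|_1\le5/2$.

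## 5 Examples

**Random targets.** Draw $n$ points independently and uniformly from a convex body $\mathcal B$. Let $\ell$ be affine with $\max_{\mathcal B}|\ell|=|\ell(y)|=1$, where $y\in\mathcal B$. Then $|\ell|\ge\frac12$ on $\frac34y+\frac14\mathcal B$, which has relative volume $4^{-d}$. Empirical measures converge uniformly over half-spaces, so the sample is $(4^{-d}/2)$-populated with probability tending to one. Theorem 2 then gives unit gains and a degree bound that depends only on $d$.

**An explicit design for $d\le3$.** Let $p$ be generic, and take its simplex of maximum volume. Every other point has barycentric coordinates with $0<|\pi_j|<1$. There are at most four of them, so at most one is negative or at most two are positive. In either case $\|\pi\|_1<3$.

Link the point to vertex $j$ with gain $|\pi_j|$. Then $|e||\ell|=\|\pi\|_1$ in (11), so (10) holds. Give the edges of the simplex a common gain. If this gain is large enough, Lemma 5 and Steps 1 and 3 of Proposition 3 show that the network is benign. The threshold in this design depends on $p$. Lemma 3 is what removes that dependence, the genericity assumption and the restriction on $d$.

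## 6 Conclusion

When any pair of agents may be linked, the choice of network gives the standard gradient law almost global convergence to any spanning shape, up to congruence. This takes a linear number of edges and costs only a constant factor in every spectral criterion of Definition 2. For general targets our design uses a bounded number of hubs, joined with gains of order $n$. For large populated targets it uses unit gains and bounded degrees.

We have not estimated the constants, and the edges may be as long as the formation. Designs under a sensing range constraint are a natural next step. We also do not know whether every planar target has a benign network with unit gains.

## Appendix

**Lemma 5.** *The complete graph with unit gains on $d+1$ affinely independent points has margin $c=c(d)$.*

*Proof.* Translate so that $q_0=x_0=0$. Let $Q$ and $P$ have columns $q_1,\dots,q_d$ and $x_1,\dots,x_d$. By polar decomposition, choose coordinates so that $Q$ is symmetric positive definite, and choose the isometry so that $P$ is symmetric positive semidefinite. Put $U=P-Q$ and $Z=P^2-Q^2$. Then $V=\mathcal Q(Z)$ for a fixed positive definite quadratic form $\mathcal Q$. For a direction with $v_0=0$ and matrix $W$, the number $\max_as(v_a)$ is comparable to $\|W\|^2+\|QW\|$.

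We first show that $\sigma$ is comparable to $\|Z\|_F$. One inequality follows from $Z=QU+UQ+U^2$. For the other, let $Uy=ty$ with $|y|=1$. Since $Z=PU+UQ$,
$$|y^\top Zy|=|t|\,y^\top(P+Q)y\ge t^2 .$$
So $\|U\|^2\le\|Z\|_F$. Also $\operatorname{tr}(QUQU)\ge0$, so $2\|QU\|_F^2\le\|QU+UQ\|_F^2\le C\|Z\|_F^2$.

We may now assume $Z\ne0$ and rescale so that $\|Z\|_F=1$. Let $S=\nabla\mathcal Q(Z)$, so that $\langle S,Z\rangle\ge c_0>0$. We have
$$DV[W]=\langle S,PW+W^\top P\rangle,\qquad D^2V[W,W]=2\mathcal Q(PW+W^\top P)+2\langle S,W^\top W\rangle .$$
In particular $DV[U]=\langle S,Z+U^2\rangle$. If this is at least $c_0/2$, use the direction $-U$.

Otherwise $\langle S,U^2\rangle\le-c_0/2$. Then $Sy=-ty$ for some unit $y$ and some $t\ge c_0/(2d)$. Put $y'=(I+P)^{-1}y$, $W=y'y^\top$ and $\theta=y^\top Py'\in[0,1]$. Since $0\preceq P(I+P)^{-1}\preceq I$, we have $|y-y'|^2=|Py'|^2\le\theta$. Hence
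$$DV[W]=-2t\theta,\qquad D^2V[W,W]\le C\theta-2t(1-\sqrt\theta)^2 .$$
One of these is at most $-c$. Finally $\|W\|\le1$ and $\|QW\|\le\|PW\|+\|UW\|\le2$, so a constant multiple of $W$ is admissible in Definition 3. □

**Lemma 6.** *Let $f,f'$ be mean-zero real functions on an expander. With averages over vertices and over ordered edges,*
$$\operatorname{av}(f_i-f'_j)^2\ge\tfrac78\big(\operatorname{av}f_i^2+\operatorname{av}f_j'^2\big),\qquad\operatorname{av}f_i^4\le16\operatorname{av}(f_i-f_j)^4 .$$
*The second inequality holds for $\mathbb R^d$-valued $f$ with $16d$ in place of $16$.*

*Proof.* Let $A$ be the normalized adjacency matrix and $\Pi$ the averaging projection. The first inequality follows by expanding the square and using $\|A-\Pi\|_{2\to2}\le\frac18$. Since $\|A-\Pi\|_{\infty\to\infty}\le2$, Riesz–Thorin interpolation gives $\|A-\Pi\|_{4\to4}\le\frac12$. So $\|f\|_4\le2\|f-Af\|_4$, and Jensen's inequality gives the second claim. For vectors, sum over coordinates. □
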